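# How Many Materials Can Regularized Block-Term Hyperspectral Super-Resolution Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution combines a hyperspectral image with a multispectral image of $K$ bands. Ding et al. proved that, under the block-term (LL1) model, two bands suffice for any number $R$ of generic materials once the images are large enough. Their theorems concern a rank-constrained criterion. Their algorithms minimize a different one, with Schatten-$p$ and $\ell_p$ total variation penalties on the abundance maps and a ridge penalty on the endmembers. This work shows that the guarantee cannot be carried over.

When abundances may take either sign, no global minimizer recovers a scene of spectral rank $R$ beyond a bound of order $K^{2/p}\log K$, whatever the image size. The scene must lie above the smoothing level of the penalties and, if the blur is known, contain a fixed share of fine detail. For the semi-blind criterion, the bound persists under nonnegativity for non-spiky maps on a bright background. The exponent $2/p$ is attained by the unsmoothed semi-blind criterion when its penalty is the nuclear norm or is dominated by total variation. Finally, for Gaussian factors and a pure Schatten penalty with $p<1$, normalizing the endmembers in place of the ridge restores recovery for every $R$ in large images.

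## I. Introduction

A hyperspectral image (HSI) has many bands and coarse pixels, while a multispectral image (MSI) has few bands and fine pixels. Hyperspectral super-resolution (HSR) seeks the super-resolution image (SRI) from which both were obtained. Since the problem is underdetermined, one asks when a given criterion returns the true SRI.

Coupled tensor models have answered this question in several settings. Kanatsoulis et al. [2] treated the canonical polyadic model, and Prévost et al. [3] the Tucker model. Ding et al. [1] used the LL1 model [4], whose factors are the spectra of the materials (endmembers) and their abundance maps. Weaker conditions for LL1 uniqueness are given in [5]. Later guarantees cover spectral variability [6], [7] and unregistered images [8].

These tensor guarantees concern decompositions with prescribed ranks. The algorithms of [1] prescribe no ranks. They penalize each abundance map by a Schatten-$p$ function and by total variation (TV), and add a ridge term on the endmembers to fix the scale. It is natural to hope that the recoverability theorems extend to this working criterion.

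We show that they do not, and that the ridge term is responsible. The spectra of $2K$ components can be amplified at a one-time cost, after which they carry the fine detail of all the others almost free of charge. Moving the detail in this way leaves both fitted images unchanged, and it lowers the penalty as soon as there are enough materials.

**Contributions.** Throughout, the two penalties share an exponent $p\in(0,1]$ and all materials share the same weights, as in the experiments of [1].

- **A limit independent of image size.** With signed abundances and arbitrary data, a global minimizer has only $O(K^{2/p}\log K)$ components that spend a fixed share of their penalty on fine detail (Theorem 1). Scenes of larger spectral rank $R$ are not recovered, provided they lie above the smoothing level and, for known blur, contain such detail (Theorem 2).
- **Nonnegativity.** The limit holds for the semi-blind criterion with all its constraints, for non-spiky maps on a sufficiently bright uniform background (Theorem 3).
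- **A matching construction.** The unsmoothed, exact-fit semi-blind criterion recovers some scenes with $K^{2/p}/\operatorname{polylog}K$ materials, if its penalty is the nuclear norm or if TV dominates (Theorem 4).
- **A remedy.** For Gaussian factors, exact fit and an unsmoothed Schatten penalty with $p<1$, normalizing the endmembers removes the limit (Theorem 5).

**Notation.** The symbol $\circ$ is the outer product. For a tensor $\underline Y$, the matrix $Y$ is its pixels-by-bands unfolding, whose rank we call the spectral rank. We write $\|\cdot\|_p$ for the $\ell_p$ quasi-norm of a vector and the Schatten quasi-norm of a matrix. The Euclidean or spectral norm is $\|\cdot\|$, and $\|X\|_{\max}$ is the largest entry of $X$ in modulus. We put
$$\beta=\frac{2}{2+p},\qquad \alpha=p\beta,\qquad\text{so that}\qquad \frac1\alpha=\frac1p+\frac12 .$$

## II. Background

### A. Coupled LL1 Modeling for Spectral Images

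A scene with $R$ materials is
$$\underline Y_S=\sum_{r=1}^R S_r^\natural\circ c_r^\natural,\qquad S_r^\natural=A_rB_r^\top, \tag{1}$$
with $A_r\in\mathbb R^{I_M\times L}$, $B_r\in\mathbb R^{J_M\times L}$ and $c_r^\natural\in\mathbb R^{K_H}$. Its noise-free HSI and MSI are
$$\underline Y_H=\sum_r (P_1S_r^\natural P_2^\top)\circ c_r^\natural,\qquad \underline Y_M=\sum_r S_r^\natural\circ P_Mc_r^\natural. \tag{2}$$
The matrices $P_1,P_2,P_M$ have $I_H\le I_M$, $J_H\le J_M$ and $K$ rows. We assume $\|P_1\|\|P_2\|\le1$. An example is *box averaging*, in which $P_1=P_2$ averages disjoint groups of $d\ge2$ consecutive pixels.

Suppose that the factors have an absolutely continuous distribution and the three operators have full row rank. If $K,R\ge2$ and $I_H,J_H\ge LR$, then almost surely every exact fit by $R$ maps of rank $L$ returns $\underline Y_S$ [1, Theorems 1 and 2]. This holds whether or not $P_1,P_2$ are known.

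### B. Regularized Criteria

Let $\nabla S$ be the vector of the $2I_MJ_M$ periodic horizontal and vertical differences of $S$. For $\eta>0$ and $\theta,\tau,\varepsilon\ge0$, define
$$N(S)=\eta\sum_i\big[(\sigma_i(S)^2+\tau)^{p/2}-\tau^{p/2}\big]+\theta\sum_k\big[([\nabla S]_k^2+\varepsilon)^{p/2}-\varepsilon^{p/2}\big]. \tag{3}$$
Let $\widetilde N$ be the first term alone. Let $N_0$ and $\widetilde N_0$ be the *unsmoothed* versions, with $\tau=\varepsilon=0$.

Up to additive constants, the working criteria of [1] are
$$\min_{S_r\ge0,\ C\ge0}\ \frac12\Big\|\underline Y_H-\sum_r\widetilde S_r\circ c_r\Big\|_F^2+\frac12\Big\|\underline Y_M-\sum_rS_r\circ P_Mc_r\Big\|_F^2+\sum_rE_r+\frac\lambda2\|C\|_F^2, \tag{4}$$
where $\lambda>0$ and $C=[c_1,\dots,c_R]$. There are two cases.

- **SC** (known blur): $\widetilde S_r=P_1S_rP_2^\top$ and $E_r=N(S_r)$.
- **BSC** (semi-blind): $\widetilde S_r$ is a free variable and $E_r=N(S_r)+\widetilde N(\widetilde S_r)$.

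The *signed* version drops $S_r\ge0$ and keeps $C\ge0$. The *exact-fit* version turns the two fitting terms into equality constraints. Theorems 1–3 hold with or without exact fit. "Minimizer" always means global minimizer.

### C. Scale Balancing

The fit is unchanged when $(S_r,\widetilde S_r,c_r)$ becomes $(tS_r,t\widetilde S_r,c_r/t)$. Without smoothing, the best $t$ gives
$$\min_{t>0}\Big\{t^pE_r+\frac{\lambda\|c_r\|^2}{2t^2}\Big\}=k_p\,\lambda^{1-\beta}E_r^{\beta}\|c_r\|^{\alpha}, \tag{5}$$
where $k_p$ depends only on $p$. The effective penalty is therefore concave in $E_r$. Such identities are known [9], [10].

## III. Limits of Regularized Coupled LL1 Decomposition

### A. Problem Formulation

We measure the error of a solution against the noise-free images (1)–(2):
$$\mathrm{err}=\Big\|\underline Y_S-\sum_rS_r\circ c_r\Big\|_F+\Big\|\underline Y_H-\sum_r\widetilde S_r\circ c_r\Big\|_F .$$
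The second term is at most the first for SC, and it vanishes for an exact fit of noise-free data. A small example shows what can go wrong.

**Example 1.** Take unsmoothed exact-fit BSC with all its sign constraints, and box averaging. Let $S_r^\natural$ be the indicator of pixel $(dr,dr)$ for $r=1,2,3$. Let $C^\natural=I_3$ and
$$P_M=\begin{bmatrix}1&0&w\\0&1&w\end{bmatrix},\qquad w=2^{-1/p}.$$
A nonnegative matrix with a nonnegative inverse is a scaled permutation. So the truth is, up to scaling and permutation, the only feasible point that reproduces $\underline Y_S$. By (5), its cost is proportional to $3(x+y)^\beta$, where $x=N_0(S_r^\natural)$ and $y=\widetilde N_0(P_1S_r^\natural P_2^\top)$.

The maps $S_1^\natural+wS_3^\natural$, $S_2^\natural+wS_3^\natural$ and $0$, with the true $\widetilde S_r$ and $C$, fit the same data. They cost at most $2(\frac32x+y)^\beta+y^\beta$, which is smaller by strict concavity. Hence no minimizer recovers the SRI.

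This example uses particular spectra. The question is whether favorable spectra or large images avoid the failure.

**Definition 1.** Let $0<\kappa\le1$. Component $r$ is *$\kappa$-resolved* if $E_r>0$ and some matrix $D_r$ satisfies
$$N(S_r)-N(S_r-D_r)\ \ge\ \kappa\max\{E_r,\ N_0(D_r)\}. \tag{6}$$
For SC, we also require $P_1D_rP_2^\top=0$.

Thus a resolved component spends a share $\kappa$ of its penalty on content that the HSI term does not require.

### B. Recoverability Analysis

Define
$$\mathcal R(K,\kappa)=\frac{12K}{\kappa}\,\Lambda(1+\ln\Lambda),\qquad \Lambda=\Big(\frac2\kappa\Big)^{2/p}(2K)^{2/p-1}. \tag{7}$$
For fixed $p$ and $\kappa$, this is $O(K^{2/p}\log K)$.

**Theorem 1.** *For arbitrary data, dimensions and parameters, every minimizer of signed SC or signed BSC has at most $\mathcal R(K,\kappa)$ components that are $\kappa$-resolved.*

The proof is in Appendix A. The components need not have comparable strengths.

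To pass from factors to the SRI, we need two conditions. Put $\nu=\eta I_M\tau^{p/2}+2\theta I_MJ_M\varepsilon^{p/2}$ and let $0<\gamma\le1$. The first condition says that the scene lies above the smoothing level:
$$\sigma_R(Y_S)\ \ge\ 5\,\eta^{-1/p}\lambda^{-1/2}(2\nu/\gamma)^{1/\alpha}. \tag{8}$$
It is automatic without smoothing.

The second condition is needed only for SC. With $\mathcal S=\operatorname{span}\{S_r^\natural\}$, it says that every $S\in\mathcal S$ admits a matrix $S^\circ$ with
$$P_1S^\circ P_2^\top=P_1SP_2^\top,\qquad N_0(S^\circ)\le(1-\gamma)N_0(S). \tag{9}$$

**Theorem 2.** *Fix $p$, the ratio $\theta/\eta$, and a scene of spectral rank $R$. Consider either signed BSC, with $\gamma=1$, or signed SC under (9). If $R>\mathcal R(K,\gamma/5)$, there is $\delta>0$ such that every minimizer has $\mathrm{err}\ge\delta$, for all data and all parameters that satisfy (8).*

The proof is in Appendix B. In particular, letting the noise and the weights tend to zero within (8) does not give a consistent estimator.

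Condition (9) is easy to check when $\theta=0$. Let $\Pi_i$ be the orthogonal projector onto the row space of $P_i$. Let $Q_A,Q_B$ be orthonormal bases for the ranges of $[A_1,\dots,A_R]$ and $[B_1,\dots,B_R]$. Then $S^\circ=\Pi_1S\Pi_2$ satisfies (9) with
$$\gamma=1-\big(\|\Pi_1Q_A\|\,\|\Pi_2Q_B\|\big)^p ,$$
whenever this number is positive. For Gaussian factors and box averaging, it tends to $1-d^{-p}$ as the images grow.

**Remark 1.** The closest earlier work is that of Cohen and Leplat [9], who derive the implicit group penalty (5) for general homogeneous regularizers; see also [10]. Benichoux et al. [11] found degenerate global minimizers for related penalties in blind deconvolution. We know of no earlier bound on the number of surviving components that depends only on $K$ and $p$.

Our argument is not tied to images. Without the HSI, and with $N$ a multiple of the $\ell_1$ norm, it applies to $f(CW)+\eta\sum|W_{ij}|+\frac\lambda2\|C\|_F^2$ for any loss $f$. Every minimizer with $C\in\mathbb R^{K\times R}$ then has $O(K^2\log K)$ nonzero columns.

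### C. Nonnegative Abundances

With $S_r\ge0$, some hypothesis on the scene is necessary. Let $C^\natural=I_R$, let $P_M$ have columns $(1,r,r^2)^\top$, and let the maps be nonnegative and nonzero with disjoint supports. Each column of $P_M$ spans an extreme ray of the cone they generate. The truth is then the only nonnegative exact fit, up to scaling and permutation, for every $R$.

We therefore consider mixed scenes
$$\underline Y_S=\sum_{r=1}^{R-1}S_r^\natural\circ c_r^\natural+\mathbf 1\mathbf 1^\top\circ\mu b, \tag{10}$$
in which the last material is a uniform background of brightness $\mu$. We call the maps *non-spiky*, with constant $\Gamma\ge1$, if
$$\sqrt{I_MJ_M}\,\|S\|_{\max}\le\Gamma\|S\|_p\qquad\text{for all }S\in\mathcal S. \tag{11}$$

**Theorem 3.** *Fix $p$ and $\theta/\eta$. Let (10) have nonnegative factors, an entrywise positive unit vector $b$, and spectral rank $R$. Assume (11) and*
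$$R-1>\mathcal R\big(K,\tfrac18\Gamma^{-p}\big).$$
*For every sufficiently large $\mu$, there is $\delta>0$ with the following property. Take noise-free data from any nonnegative scene whose factors are within $\delta$ of those in (10), and parameters that satisfy (8) with $\gamma=1$. Then every minimizer of BSC, with all its sign constraints, has $\mathrm{err}\ge\delta$.*

The proof is in Appendix C. There we also verify that $\Gamma=10$ works with high probability for large images whose factors have independent entries uniform on $[0,1]$. Failure thus occurs on an open set of scenes, almost all of which are recoverable by [1, Theorem 2].

## IV. Constructions: Tightness and a Remedy

### A. Attaining the Exponent

**Theorem 4.** *Fix $p$ and box averaging. For every sufficiently large $K$, there are a nonnegative $P_M$ and a nonnegative scene with $L=1$ and spectral rank*
$$R\ \ge\ K^{2/p}/(\ln K)^{8+4/p}$$
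*with the following property. For noise-free data, every minimizer of signed, unsmoothed, exact-fit BSC equals the truth up to scaling and permutation, in each of these cases:*

*(a) $p=1$ and $\theta=0$;*

*(b) $\theta/\eta$ exceeds a constant depending on $K$, $p$ and $d$.*

The proof is in Appendix D. Hence the exponent $2/p$ in Theorems 1 and 2 cannot be lowered.

### B. Replacing the Ridge Term

**Theorem 5.** *Let $p<1$ and $\theta=\tau=0$. Fix $R\ge2$, $L$, box averaging, and a nonnegative $C^\natural$ such that any two columns of $P_MC^\natural$ are linearly independent. Let $A_r,B_r$ have independent standard normal entries.*

*In signed exact-fit SC or BSC with noise-free data, delete the ridge term and impose $\|P_Mc_r\|=1$. With probability tending to one as $I_H=J_H\to\infty$, the truth is the only minimizer up to scaling and permutation.*

The proof is in Appendix E. When $C^\natural$ has full column rank and $R$ is large, Theorem 2 applies to the same scenes. The treatment of scale alone then decides between failure and exact recovery.

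## V. Conclusion

The rank-constrained LL1 criterion can recover arbitrarily many materials from two bands. Under the conditions above, its regularized counterpart recovers at most about $K^{2/p}$, and this exponent is attained.

The results are scaling laws for global minimizers. The constant in (7) is large, so Theorems 2 and 3 require far more hyperspectral bands than present sensors have, and they do not conflict with the experiments in [1]. Example 1 shows that the same mechanism can act at small sizes. We leave open the exact exponent for a pure Schatten penalty with $p<1$, and the analogue of Theorem 3 for SC.

## Appendix A. Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *The following hold, and (a)–(b) also hold for $\widetilde N,\widetilde N_0$.*

*(a) $N(S+D)\le N(S)+N_0(D)$ and $N\le N_0\le N+\nu$. Also, $N_0$ is subadditive and $N_0(tS)=|t|^pN_0(S)$.*

*(b) $N(tS)\le t^pN(S)$ for $0\le t\le1$, and $N(tS)\le t^2N(S)$ for $t\ge1$.*

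*(c) At a minimizer of any version of (4), $\frac p2E_r\le\frac\lambda2\|c_r\|^2\le E_r$.*

*Proof.* For $p\le1$, the function $\|\cdot\|_p^p$ is subadditive on matrices [14]. Apply this to $[S,\sqrt\tau I]+[D,0]$, and to each $1\times2$ matrix $([\nabla S]_k,\sqrt\varepsilon)+([\nabla D]_k,0)$. This gives the first claim in (a), and the rest of (a) follows directly.

The function $x\mapsto(x+\tau)^{p/2}-\tau^{p/2}$ is concave, vanishes at zero, and decreases with $\tau$. This gives (b). For (c), rescale component $r$ by $t$, apply (b), and let $t\to1$ from either side. ∎

The second lemma is a known maximum-volume argument [12], [13].

**Lemma 2.** *Let $v_r\in\mathbb R^K$ for $r\in T$, with $|T|>2K$. There is $H\subset T$ with $|H|=2K$ such that each $v_r$, $r\notin H$, equals $\sum_{j\in H}\xi_{jr}v_j$ with $\sum_j\xi_{jr}^2\le1$.*

*Proof.* Work in the span of the vectors, of dimension $k\le K$; the case $k=0$ is trivial. Choose $H$ to maximize $\det M_H$, where $M_H=\sum_{j\in H}v_jv_j^\top$. With $H'=H\cup\{r\}$, the Cauchy–Binet formula gives
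$$(2K+1-k)\det M_{H'}=\sum_{i\in H'}\det M_{H'\setminus\{i\}}\le(2K+1)\det M_H .$$
Since $\det M_{H'}=(1+v_r^\top M_H^{-1}v_r)\det M_H$, we get $v_r^\top M_H^{-1}v_r\le1$. Take $\xi_{jr}=v_j^\top M_H^{-1}v_r$. ∎

Let $T$ be the set of $\kappa$-resolved components, and assume $|T|>2K$. Define $s\in(0,\frac12)$ by $\frac1{2s}=1+\frac1{\ln\Lambda}$. Lemma 2, applied to $v_r=E_r^{-s}P_Mc_r$, gives
$$P_Mc_r=\sum_{j\in H}w_{jr}P_Mc_j,\qquad w_{jr}=\xi_{jr}(E_r/E_j)^s .$$

For each level $x>0$ we build a competitor. Put
$$T_x=\{r\in T\setminus H:E_r\le x\},\qquad t_j=\min\{1,\ \Lambda^{-1/2}(E_j/x)^s\}.$$
Replace $S_r$ by $S_r-D_r$ for $r\in T_x$. For $j\in H$, replace $(S_j,\widetilde S_j,c_j)$ by
$$\Big(t_j\Big[S_j+\sum_{r\in T_x}w_{jr}D_r\Big],\ \ t_j\widetilde S_j,\ \ c_j/t_j\Big).$$
Both fitted images are unchanged, and $C$ remains nonnegative.

For $r\in T_x$ we have $|t_jw_{jr}|\le\Lambda^{-1/2}|\xi_{jr}|$. Hölder's inequality gives
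$$\sum_{j\in H}|t_jw_{jr}|^p\le\Lambda^{-p/2}(2K)^{1-p/2}=\kappa/2. \tag{12}$$
By Lemma 1(a)–(b), $\sum_{j\in H}E_j$ grows by at most $\frac\kappa2\sum_{r\in T_x}N_0(D_r)$. By (6), this is at most half of the saving on $T_x$, and the other half is at least $\frac\kappa2\sum_{r\in T_x}E_r$.

By Lemma 1(c), the ridge term grows by at most $\sum_{j:\,t_j<1}E_j/t_j^2$. Minimality therefore implies
$$\frac\kappa2\sum_{r\in T_x}E_r\ \le\ \Lambda x\sum_{j\in H}(E_j/x)^{1-2s}\,\mathbb 1\{E_j/x<\Lambda^{1/(2s)}\}.$$
Multiply by $x^{-2}$ and integrate over $x>0$. Each $r\in T\setminus H$ contributes $\kappa/2$ on the left, so
$$\frac\kappa2(|T|-2K)\le2K\Lambda\int_0^{\Lambda^{1/(2s)}}u^{-2s}\,du=\frac{2K\Lambda^{1/(2s)}}{1-2s}=2\mathrm eK\Lambda(1+\ln\Lambda).$$
Since $4\mathrm e<11$ and $\Lambda\ge8$, we obtain $|T|\le\mathcal R(K,\kappa)$. ∎

## Appendix B. Proof of Theorem 2

Suppose that $\mathrm{err}\to0$ along a sequence of minimizers, whose data and parameters may vary. Let $\widehat Y_S$ and $\widehat Y_H$ be the unfoldings of the two reconstructed images. Eventually $\sigma_R(\widehat Y_S)\ge\sigma_R(Y_S)/2$, so $C$ has full column rank.

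Let $z_r$ be column $r$ of $C(C^\top C)^{-1}$. Then $\operatorname{vec}S_r=\widehat Y_Sz_r$ and $\operatorname{vec}\widetilde S_r=\widehat Y_Hz_r$. Since $z_r$ lies in the row space of $\widehat Y_S$, we have $\|z_r\|\le\|S_r\|_F/\sigma_R(\widehat Y_S)$. Define $S_r'\in\mathcal S$ by $\operatorname{vec}S_r'=Y_Sz_r$. Then
$$\|S_r-S_r'\|_F+\|\widetilde S_r-P_1S_r'P_2^\top\|_F=o(\|S_r\|_F). \tag{13}$$

The dimensions and $\theta/\eta$ are fixed, so $\eta\|X\|_F^p\le N_0(X)=O(\eta\|X\|_F^p)$. Write $n_r=N_0(S_r)$. From (13) and $\|P_1\|\|P_2\|\le1$ we get $E_r\le(2+o(1))n_r$.

Deleting one component lowers the rank of $\widehat Y_S$. With Lemma 1(c), this gives eventually
$$\tfrac12\sigma_R(Y_S)\le\|S_r\|_F\|c_r\|\le(n_r/\eta)^{1/p}(6n_r/\lambda)^{1/2}.$$
Now (8) implies $n_r\ge2\nu/\gamma$. Consequently,
$$(1-\gamma/2)\,n_r\le N(S_r)\le E_r\le(2+o(1))\,n_r. \tag{14}$$

For BSC take $D_r=S_r$. For SC take $D_r=S_r'-(S_r')^\circ$, using (9). In both cases,
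$$N_0(S_r-D_r)\le(1-\gamma+o(1))n_r,\qquad N_0(D_r)\le(2+o(1))n_r .$$
The left side of (6) is thus at least $(\gamma/2-o(1))n_r$. Eventually all $R$ components are $(\gamma/5)$-resolved, which contradicts Theorem 1. ∎

## Appendix C. Proof of Theorem 3

Suppose that the claim fails along a sequence $\mu\to\infty$. For each such $\mu$, both the perturbation of the factors and $\mathrm{err}$ can be taken as small as we wish. Take them so small that the argument of Appendix B applies. Then (13) and (14) hold with $\gamma=1$.

**Step 1: one component is the background.** Write $n(S,\widetilde S)=(N_0(S)+\widetilde N_0(\widetilde S))/\eta$, and let $n_*$ be its value at $(\mathbf 1\mathbf 1^\top,P_1\mathbf 1\mathbf 1^\top P_2^\top)$.

The truth has zero misfit, so the minimizer's penalty is at most that of the optimally scaled truth. Removing the smoothing adds at most $2R\nu$. Moreover $\sigma_R(Y_S)=O(1)$, so (8) gives $\nu=O(\eta^\beta\lambda^{1-\beta})$. Hence (5) yields
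$$\sum_r n(S_r,\widetilde S_r)^\beta\|c_r\|^\alpha\le(1+o(1))\,n_*^\beta\mu^\alpha .$$

Pass to a subsequence along which $c_r/\|c_r\|\to u_r$ and $(S_r,\widetilde S_r)\|c_r\|/\mu\to(X_r,\widetilde X_r)$. Then $\sum_rn(X_r,\widetilde X_r)^\beta\le n_*^\beta$. Contracting the limiting images with $b$ gives
$$(\mathbf 1\mathbf 1^\top,P_1\mathbf 1\mathbf 1^\top P_2^\top)=\sum_r\langle u_r,b\rangle(X_r,\widetilde X_r),$$
so $n_*\le\sum_rn(X_r,\widetilde X_r)$. Since $\beta<1$, exactly one limit is nonzero, say the last.

Let $m$ be the smallest entry of $S_R$, and put $Z=S_R/m$, $\widetilde Z=\widetilde S_R/m$ and $z=mc_R$. We have shown that
$$Z\ge\mathbf 1\mathbf 1^\top,\qquad n(Z,\widetilde Z)\to n_*\le2(I_MJ_M)^{p/2},\qquad z/\mu\to b .$$
Also, $a_r:=\|S_r\|_F\|c_r\|=o(\mu)$ for $r<R$.

**Step 2: a nonnegative competitor.** Repeat Appendix A with $T=\{1,\dots,R-1\}$, $D_r=S_r$ and $\kappa=\frac18\Gamma^{-p}$, with one addition. Put $m_j=\sum_{r\in T_x}|w_{jr}|\,\|S_r\|_{\max}$. Add $t_jm_j(Z,\widetilde Z)$ to the new maps of each $j\in H$, and replace $z$ by $z-\sum_{j\in H}m_jc_j$. The fitted images are still unchanged, and all new high-resolution maps are nonnegative.

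By (14) and Lemma 1(c), $\|S_r\|_F$ is comparable to $(E_r/\eta)^{1/p}$, and $\|c_r\|$ to $(E_r/\lambda)^{1/2}$. Therefore
$$|w_{jr}|\,\|S_r\|_{\max}\|c_j\|=O\big(\eta^{-1/p}\lambda^{-1/2}E_r^{1/p+s}E_j^{1/2-s}\big)=O(\max\{a_r,a_j\})=o(\mu).$$
Since $b>0$, the new $z$ lies entrywise between $0$ and the old one, for all $x$. So the competitor is feasible, and the ridge cost of the background does not grow.

**Step 3: its cost.** The only change to the estimates of Appendix A is that $N_0(D_r)$ is replaced by
$$n_r+\eta\,\|S_r\|_{\max}^p\,n(Z,\widetilde Z)\le4\Gamma^pn_r ,$$
where the bound holds eventually by (11) and (13). By (14), the saving $N(S_r)\ge n_r/2$ is at least $\kappa\max\{E_r,4\Gamma^pn_r\}$. The integration in Appendix A now gives $R-1\le\mathcal R(K,\kappa)$, a contradiction. ∎

**Uniform factors.** Write the columns of the $A_r$ as $\frac12\mathbf 1+f_i/\sqrt{12}$ and those of the $B_r$ as $\frac12\mathbf 1+g_i/\sqrt{12}$. The entries of $f_i,g_i$ have mean zero, variance one and modulus at most $\sqrt3$. Every $S\in\mathcal S$ has the form
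$$x_0\mathbf 1\mathbf 1^\top+\sum_{i\ge1}x_i\big(f_ig_i^\top+\sqrt3f_i\mathbf 1^\top+\sqrt3\,\mathbf 1g_i^\top\big),$$
so $\|S\|_{\max}\le9\|x\|_1$. After scaling, the families $\{\mathbf 1,f_i\}$ and $\{\mathbf 1,g_i\}$ are asymptotically orthonormal. The nuclear norm dominates the $\ell_1$ norm of the diagonal, so $\|S\|_p\ge(1-o(1))\sqrt{I_MJ_M}\,\|x\|_1$. This gives (11) with $\Gamma=10$.

## Appendix D. Proof of Theorem 4

Put $n=K-1$, $\ell=\ln n$, $M=\ell^3$ and $R=\lfloor n^{2/p}\ell^{-7-4/p}\rfloor$. We first find spectra that no small dictionary represents cheaply.

**Lemma 3.** *For large $n$, there are unit vectors $v_1,\dots,v_R\in\mathbb R^n$ with the following property. Whenever $0\le h\le R$ and $\sum_{j=1}^h\|u_j\|^2\le2R$, at most $h\ell^5/4$ indices $r$ admit a representation*
$$v_r=\sum_{j=1}^hy_ju_j+\sum_{i\ne r}z_iv_i,\qquad\|y\|_p\le M,\quad\|z\|_1\le M. \tag{15}$$

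*Proof.* Draw the $v_r$ independently and uniformly from the sphere. Call $r$ *bad* if (15) holds. With high probability, all inner products between distinct $v_r$ are below $1/M$ in modulus. This settles $h=0$.

Let $h\ge1$, and suppose that more than $h\ell^5/4$ indices are bad. Fix a representation for each, and select each bad index independently with probability $1/(16M)$. Keep a selected $r$ if its vector $z$ has $\ell_1$ mass at most $1/8$ on the selected indices. By Markov's inequality, a selected index is kept with probability at least $1/2$. So some outcome keeps a set $U$ with $|U|\ge h\ell^2/128$.

We use Maurey's lemma [15]: a combination of unit vectors with coefficient $\ell_1$ norm at most $a$ is within $a/\sqrt k$ of such a combination with at most $k$ terms. Take $k=\lfloor n/\ell^2\rfloor$ and $m=M\sqrt{2R}$. For $r\in U$, approximate the right side of (15) in four steps, each with error at most $1/8$.

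1. Delete the terms $z_iv_i$ with $i\in U$.
2. Reduce the remaining terms $z_iv_i$ to $k$ terms by Maurey's lemma.
3. The coefficients $y_j\|u_j\|$ of the normalized $u_j$ have $\ell_\alpha$ quasi-norm at most $m$, by Hölder's inequality. Keep the $k$ largest. The rest have $\ell_1$ norm at most $mk^{1-1/\alpha}$, so they reduce to $k$ terms with error $mk^{-1/p}=o(1)$.
4. Move each normalized $u_j$ to a fixed $1/(8m)$-net of the sphere, of size $\mathrm e^{O(n\ell)}$.

Thus each $v_r$, $r\in U$, is within $1/2$ of one of at most $R^{3k}=\mathrm e^{o(n)}$ subspaces of dimension at most $3k$. These subspaces are determined by the $h$ net points and by $\{v_i\}_{i\notin U}$.

For one such subspace, the probability is at most $\mathrm e^{-cn}$, with $c>0$ absolute. For fixed $U$ and fixed net points, the whole event therefore has probability at most $\mathrm e^{-cn|U|/2}$. Given $h$ and $|U|$, there are at most $R^{|U|}\mathrm e^{O(hn\ell)}=\mathrm e^{o(n|U|)}$ choices. A union bound completes the proof. ∎

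Fix $V=[v_1,\dots,v_R]$ from Lemma 3. From now on, positive constants $c,c'$ may depend on $n$. Let $\mathcal P$ be the set of pairs $(\Pi,\Pi^\top)$ with $\Pi$ a permutation matrix.

**Lemma 4.** *Let $n$ be large. Let $G,W\in\mathbb R^{R\times R}$, where $G\ge0$ has columns $g_j$ summing to one and $W$ has rows $w_j$. If $VGW=V$, then*
$$\Phi(W):=\sum_j\|w_j\|_p^\alpha\ \ge\ R+c\min\{1,\operatorname{dist}((G,W),\mathcal P)\}.$$

*Proof.* We may assume $\Phi\le2R$. Put $f_j=\|w_j\|_p^\alpha$. Call $j$ *large* if $f_j>\ell^5$ and *small* otherwise. Let $\Sigma$ be the sum of the large $f_j$.

For large $j$, put $u_j=\sqrt{f_j}\,Vg_j$ and $y_{jr}=W_{jr}/\sqrt{f_j}$. Then $\|u_j\|^2\le f_j$ and $\sum_r|y_{jr}|^p=f_j$. By Lemma 3, at most $\Sigma/4$ indices are bad.

Column $r$ of $VGW=V$ reads
$$(1-z_r)v_r=\sum_{j\text{ large}}y_{jr}u_j+\sum_{i\ne r}z_iv_i,\qquad z=\sum_{j\text{ small}}W_{jr}g_j .$$
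If $r$ is not bad, then $M|1-z_r|\le\|y_{\cdot r}\|_p+\sum_{i\ne r}|z_i|$. Put $m_{rj}=G_{rj}+(1-G_{rj})/M$. Since $\min\{1,t\}$ is subadditive and at most $t^p$, we obtain
$$1\le\sum_{j\text{ small}}\min\{1,|W_{jr}|m_{rj}\}+M^{-p}\|y_{\cdot r}\|_p^p .$$
Sum over these $r$ and use $M^{-p}\le1/4$. With $\psi_j=\sum_r\min\{1,|W_{jr}|m_{rj}\}$, the result is
$$\Phi-R\ \ge\ \Sigma/2+\sum_{j\text{ small}}(f_j-\psi_j). \tag{16}$$

*Each summand is nonnegative.* Write $x=\|w_j\|_p^p$, so that $f_j=x^\beta$. Put $q=0.6^p$. Since $\ln(5/3)>1/2$, we have $q<\beta$. Choose $x_0=x_0(p)>1$ such that $1+q(x-1)<x^\beta$ on $(1,x_0]$.

- If $x\le1$, then $\psi_j\le x\le x^\beta$. Equality requires either $w_j=0$, or $w_j=\pm e_r^\top$ and $g_j=e_r$ for some $r$.
- If $1<x\le x_0$, note that $m_{rj}\le0.6$ for all but at most one $r$. Hence $\psi_j\le1+q(x-1)<f_j$.
- If $x>x_0$, Hölder's inequality gives $\sum_r(|W_{jr}|G_{rj})^{p/(1+p)}\le x^{1/(1+p)}$. Hence $\psi_j\le x^{1/(1+p)}+M^{-p}x$. Since $x^{1-\beta}=f_j^{p/2}\le\ell^{5p/2}$, we get $\psi_j/f_j\le x_0^{1/(1+p)-\beta}+\ell^{-p/2}<1$ for large $n$.

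Thus $\Phi\ge R$. If $\Phi=R$, every $f_j$ equals one. Since $W$ has no zero column, it is a signed permutation matrix, and $VGW=V$ then forces $(G,W)\in\mathcal P$.

*Linear growth.* By compactness, it remains to work near $(I,I)$, where no index is large. Put
$$t=|W_{jj}|^p-1,\qquad a=1-m_{jj}^p\ge0,\qquad v=\sum_{r\ne j}|W_{jr}|^p .$$
Then $f_j=(1+t+v)^\beta$ and $\psi_j\le\min\{1,(1+t)(1-a)\}+qv$. Hence
$$f_j-\psi_j\ge\beta t+\max\{0,a-t\}+(\beta-q)v-o(|t|+v)\ge c(|t|+a+v).$$
The last expression dominates a multiple of the distance from $(g_j,w_j)$ to $(e_j,e_j^\top)$. Now apply (16). ∎

**The scene.** Let $I_H=J_H=R+1$, and let $S_r^\natural$ be the indicator of pixel $(dr,dr)$. For a small $\delta>0$, put
$$C^\natural=\begin{bmatrix}\delta I_R\\ \mathbf 1^\top\end{bmatrix},\qquad P_M=\begin{bmatrix}\delta^{-1}(V+\mathbf 1\mathbf 1^\top)&0\\0&1\end{bmatrix}.$$
Both matrices are nonnegative.

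The HSI has spectral rank $R$, so every feasible point has $C=C^\natural G$ with $G\ge0$ invertible. Scale the columns of $G$ to sum to one. The two data constraints give
$$\|\widetilde S_j\|_p^p=d^{-2p}\sum_r|(G^{-1})_{jr}|^p,\qquad\sum_jS_j\circ Vg_j=\sum_rS_r^\natural\circ v_r .$$
Consequently, if linear functionals satisfy $\phi_r(S_i^\natural)=\mathbb 1\{r=i\}$, then $W_{jr}=\phi_r(S_j)$ satisfies $VGW=V$. So does $W=G^{-1}$.

By (5), the criterion amounts to minimizing
$$F=\sum_jE_j^\beta\,(1+\delta^2\|g_j\|^2)^{\alpha/2}.$$
Let $F^\natural$ be its value at the truth. We will use the inequality $\|X\|_p\ge\sum_i|X_{ii}|$.

**Case (a).** Take $\phi_r(X)=X(dr,dr)$, and let $\Delta=\min\{1,\operatorname{dist}((G,W),\mathcal P)\}$. By concavity, $\sum_j\big(E_j/[\eta(1+d^{-2})]\big)^\beta$ is at least a weighted mean of $\Phi(W)$ and $\Phi(G^{-1})$. Lemma 4 gives
$$F/F^\natural\ge(1-c'\delta^2\Delta)(1+c\Delta).$$
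For small $\delta$, a minimizer therefore has $\Delta=0$. After relabeling, $G=I$ and $S_j(dj,dj)=1$. Minimality forces $\|S_j\|_1=1$, so $S_j=S_j^\natural$.

**Case (b).** Use four families of functionals, one for each direction. In each, $\phi_r(X)$ is the difference between $X(dr,dr)$ and the adjacent entry. These are $4R$ distinct entries of $\pm\nabla X$, and they give matrices $W^1,\dots,W^4$.

Put $x_j=\frac14\|\nabla S_j\|_p^p$ and $\zeta=\eta(1+d^{-2p})/(4\theta)$. By concavity, $\sum_jx_j^\beta\ge\frac14\sum_{k=1}^4\Phi(W^k)$. On the other hand, $F\le F^\natural$ implies $\sum_jx_j^\beta\le R+o(1)$ as $\delta,\zeta\to0$.

By Lemma 4, after relabeling, $G$ and all $W^k$ tend to $I$. The remaining entries of $\nabla S_j$ must then tend to zero. They add at least a constant multiple of their $\ell_1$ norm to $x_j^\beta$. Therefore
$$\sum_jx_j^\beta\ge R(1+c\Delta),\qquad\Delta:=\|G-I\|_F+\sum_j\|\nabla(S_j-S_j^\natural)\|_1=o(1).$$

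Summing differences along a path gives $\|S_j\|_p\ge|S_j(dj,dj)-S_j(I_M,I_M)|\ge1-\Delta$. Also, $\|\widetilde S_j\|_p^p\ge d^{-2p}(1-c'\Delta)$. Concavity once more yields
$$\frac F{F^\natural}\ \ge\ (1-c'\delta^2\Delta)\,\frac{(1+c\Delta)+\zeta(1-c'\Delta)}{1+\zeta}.$$
For all sufficiently small $\delta$ and $\zeta$, this exceeds one unless $\Delta=0$. Thus $G=I$ and $S_j=S_j^\natural+a_j\mathbf 1\mathbf 1^\top$ for some scalars $a_j$. Finally, $\|S_j\|_p\ge|1+a_j|+(I_M-1)|a_j|$, so minimality forces $a_j=0$. ∎

## Appendix E. Proof of Theorem 5

Put $\omega_r=\|P_Mc_r^\natural\|$ and $u_r^\natural=P_Mc_r^\natural/\omega_r$. Write $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$.

We use the following uniqueness theorem ([4, Theorem 4.1], in the form of [5, Theorem 1.4]). Suppose that $A,B$ have full column rank and the spectral vectors are pairwise independent. Then any LL1 decomposition of the same tensor whose ranks sum to $RL$ has the same terms.

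**Lemma 5.** *Suppose that $A^\top A$ and $B^\top B$ are close enough to $I$, in terms of $p$, $L$ and $\{\omega_r,u_r^\natural\}$ only. Let $X_r^\natural=\omega_rA_rB_r^\top$. If*
$$\sum_{r=1}^RX_r\circ u_r=\sum_{r=1}^RX_r^\natural\circ u_r^\natural,\qquad\|u_r\|=1,\qquad\sum_r\|X_r\|_p^p\le\sum_r\|X_r^\natural\|_p^p,$$
*then the two decompositions agree up to permutation and signs.*

*Proof.* Let $Q_A=A(A^\top A)^{-1/2}$, and define $Q_B$ likewise. Replacing each matrix $X$ by $Q_A^\top XQ_B$ preserves the hypotheses. It strictly lowers $\|X\|_p$ unless $X=Q_AQ_A^\top XQ_BQ_B^\top$. So it suffices to treat $RL\times RL$ matrices.

Take a sequence of counterexamples with $A,B\to I$, and pass to a convergent subsequence.

*The limit.* The mode-one unfolding of the limiting tensor has singular values $s_1\ge\dots\ge s_{RL}$, namely each $\omega_r$ repeated $L$ times. Let $\sigma_1\ge\sigma_2\ge\cdots$ list the singular values of all the limiting $X_r$. The unfolding is a sum of rank-one matrices with norms $\sigma_i$. Best rank-$k$ approximation in the nuclear norm gives $\sum_{i>k}\sigma_i\ge\sum_{i>k}s_i$ for all $k$. Taking $k=\#\{i:\sigma_i>t\}$, we find
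$$\sum_i\min\{t,\sigma_i\}\ge\sum_i\min\{t,s_i\}\qquad(t>0).$$
Now $x^p=p(1-p)\int_0^\infty\min\{t,x\}\,t^{p-2}dt$, while $\sum_i\sigma_i^p\le\sum_is_i^p$ by hypothesis. So equality holds for every $t$. Taking $t$ small shows that exactly $RL$ of the $\sigma_i$ are nonzero. By the uniqueness theorem, the two decompositions have the same limit, after relabeling and changing signs.

*Near the limit.* Consider the map $(T_r,u_r)_r\mapsto\sum_rT_r\circ u_r$ on rank-$L$ matrices and unit vectors. At the limit, a tangent matrix $\dot T_r$ is supported on block row $r$ and block column $r$, and $\dot u_r\perp u_r^\natural$. The blocks $(r,i)$, $i\ne r$, and $(r,r)$ of the derivative are
$$\dot T_r^{ri}\circ u_r^\natural+\dot T_i^{ri}\circ u_i^\natural\qquad\text{and}\qquad\dot T_r^{rr}\circ u_r^\natural+\omega_rI_L\circ\dot u_r .$$
They all vanish only for the zero tangent vector. The map is therefore bi-Lipschitz near the limit.

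Let $T_r$ be the rank-$L$ truncated SVD of $X_r$, and put $\Delta=\sum_r\|X_r-T_r\|_F\to0$. The bi-Lipschitz bound gives
$$\sum_r\big(\|T_r-X_r^\natural\|_F+\|u_r-u_r^\natural\|\big)=O(\Delta).$$
Since $\|\cdot\|_p^p$ is locally Lipschitz on matrices of rank exactly $L$,
$$\sum_r\|X_r\|_p^p=\sum_r\big(\|T_r\|_p^p+\|X_r-T_r\|_p^p\big)\ge\sum_r\|X_r^\natural\|_p^p+\Delta^p-O(\Delta).$$
As $p<1$, eventually $\Delta=0$. The decompositions then agree, a contradiction. ∎

By the law of large numbers, the Gram matrices of $A$, $B$, $P_1A$ and $P_2B$ tend to $I$ after scalar normalization. So, with probability tending to one, Lemma 5 applies to the MSI and to the HSI with $P_M$ applied to its spectra.

For SC, the first application shows that the truth minimizes the objective, and it identifies the maps $S_r$. For BSC, the two applications show that the truth minimizes both Schatten sums separately, and they identify $S_r$ and $\widetilde S_r$. The permutation and signs are the same for both, because the vectors $P_Mc_r$ are shared and pairwise independent.

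Finally, the matrices $P_1S_r^\natural P_2^\top$ are linearly independent, so the HSI determines $C$. ∎
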